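\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\DM}{\mathcal{D}}
\newcommand{\IM}{\mathcal{I}}

\title{A Short Convergence Proof for Global Momentum Compression\\ with an Arbitrary Momentum Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
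\maketitle

\begin{abstract}
Distributed training often compresses its messages to save communication. Global momentum compression (GMC), due to Shi, Zhao, Xie, Gao and Li, combines compression with error feedback and a momentum term shared by all workers. Its existing analysis bounds the error residual and the momentum by two separate recursions, and needs the momentum coefficient $\beta$ to be a small fraction of the compression parameter $\delta$. In this paper, we replace both recursions by a single three-line contraction estimate. In a weighted norm, the sum of the residual and the momentum contracts just as the residual of plain error feedback does, with $(1-\beta)\delta$ in place of $\delta$. This gives a short proof of the convergence theorem for GMC, including its explicit constants, and the proof works for every $\beta\in[0,1)$. The same estimate gives the convergence theorem for the variant GMC+.
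\end{abstract}

\section{Introduction}

Training a model on a dataset $\DM$ of $n$ instances usually means solving
\begin{equation}\label{eq:erm}
\min_{\bw\in\RB^d}F(\bw)=\frac1n\sum_{\xi\in\DM}f(\bw;\xi),
\end{equation}
where $f(\bw;\xi)$ is the loss of the parameter $\bw$ on the instance $\xi$. A standard solver is stochastic gradient descent (SGD) with momentum \citep{polyak}. When the data are spread over many workers, exchanging $d$-dimensional vectors is expensive, so each worker may send only a compressed vector.

Error feedback \citep{seide} stores what the compressor discards and adds it to the next message. \citet{stich} and \citet{karimireddy} analyze it by bounding the stored residual and following an auxiliary sequence that takes uncompressed steps, in the manner of the perturbed iterates of \citet{mania}. A similar auxiliary sequence is used for momentum by \citet{ghadimi} and \citet{yan}.

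Several methods combine error feedback with a momentum that each worker accumulates from its own gradients \citep{lin,zheng,xu}. Under a bounded gradient assumption, such a momentum can be bounded without reference to the compressor. \citet{fatkhullin} dispense with that assumption by using a different feedback mechanism. Recently, \citet{moayedikia} studied a single-worker recursion in which the compressed momentum is fed back into the compressor. The short residual bound given there requires the compressor to be a projection onto a cone containing the previous update. This does not carry over to several workers, since an average of $s$-sparse messages need not be $s$-sparse.

Global momentum compression (GMC) \citep{shi} feeds the average of the compressed messages back to every worker. The residual and the momentum therefore drive each other. The proof of \citet{shi} is the closest work to this paper, and we know of no simpler earlier proof of their theorem. It first bounds the residual, by separating each worker's message from those of the others and applying two nested Young inequalities with tuned parameters. It then bounds the momentum by a second recursion. The first step requires $\beta\le\delta/(4\sqrt{2+\delta})$, where $\beta$ is the momentum coefficient and $\delta$ is the compression parameter. For $\delta=1/1024$, the sparsity ratio in their experiments, this forces $\beta<2\times10^{-4}$, whereas the experiments use $\beta=0.9$.

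In this paper, we treat the residual and the momentum as one variable. Our contributions are the following:
\begin{itemize}
\item We prove one contraction estimate that replaces both recursions. It uses only the convexity of the squared norm and the defining inequality of the compressor.
\item We deduce the convergence of GMC for every $\beta\in[0,1)$ and every $\delta$-approximate compressor, whether or not it is a sparsifier. In the range covered by \citet{shi}, each term of our bound is at most the corresponding term of theirs.
\item We obtain the same conclusions for GMC+ without any new lemma.
\end{itemize}
The auxiliary sequence below is the one of \citet{shi}, and the descent step is standard. Splitting the workers' vectors into their average and their deviations is also familiar from decentralized optimization \citep[e.g.,][]{koloskova}. The new ingredient is the weighting of these two parts, together with the contraction it yields.

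\section{Preliminary}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $[K]=\{0,\dots,K-1\}$. For a family $\bx=(\bx_k)_{k\in[K]}$ of random vectors, one for each worker, let
\[
\bar\bx=\frac1K\sum_{k\in[K]}\bx_k,\qquad |\bx|^2=\frac1K\sum_{k\in[K]}\EB\|\bx_k\|^2 .
\]
A single random vector is identified with the family of $K$ copies of it. Thus $|\bar\bx|^2=\EB\|\bar\bx\|^2$ and $|\bx|^2=|\bx-\bar\bx|^2+|\bar\bx|^2$. Omitting the worker index denotes the whole family, as in $\be_t=(\be_{t,k})_{k\in[K]}$. Expectation conditional on everything before iteration $t$ is written $\EB_t$.

\subsection{Problem Formulation}

The dataset is split into $K$ parts $\DM_k$ of equal size. If $F_k$ is the average loss on $\DM_k$, then the objective in \eqref{eq:erm} is $F=\frac1K\sum_{k\in[K]}F_k$. In iteration $t$, worker $k$ draws a uniform mini-batch $\IM_{t,k}$ of size $b$ from $\DM_k$, independently of the past and of the other workers. The average gradient over this mini-batch is denoted by $\nabla f(\bw;\IM_{t,k})$. The compressor $\CM$ may use fresh randomness in each iteration, and the workers may share that randomness.

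\section{Global Momentum Compression}

\subsection{Framework of GMC}

Fix $\eta>0$ and $\beta\in[0,1)$. Starting from $\bw_{-1}=\bw_0$ and $\be_{0,k}=\mathbf 0$, GMC computes $\bg_{t,k}=\nabla f(\bw_t;\IM_{t,k})$ and sets
\begin{equation}\label{eq:gmc}
\begin{aligned}
\bu_{t,k}&=\be_{t,k}+\bg_{t,k}-\frac\beta\eta(\bw_t-\bw_{t-1}),\\
\be_{t+1,k}&=\bu_{t,k}-\CM(\bu_{t,k}),\\
\bw_{t+1}&=\bw_t-\frac\eta K\sum_{k\in[K]}\CM(\bu_{t,k}).
\end{aligned}
\end{equation}
The vector $\bu_{t,k}$ is called $\be_{t+\frac12,k}$ by \citet{shi}. We collect the residual and the momentum in the \emph{carry}
\[
\br_{t,k}=\be_{t,k}-\frac\beta\eta(\bw_t-\bw_{t-1}),\qquad\text{so that}\qquad \br_0=\mathbf 0,\quad \bu_t=\br_t+\bg_t .
\]
The momentum is the same on all workers, and $\bw_{t+1}=\bw_t-\eta(\bar\bu_t-\bar\be_{t+1})$. Hence
\begin{equation}\label{eq:carry}
\br_{t+1}-\bar\br_{t+1}=\be_{t+1}-\bar\be_{t+1},\qquad
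\bar\br_{t+1}=(1-\beta)\bar\be_{t+1}+\beta\bar\bu_t .
\end{equation}

\subsection{Benefit of a Weighted Norm}

By \eqref{eq:carry}, global momentum leaves the deviations alone and turns the average into a convex combination. In this combination, $\bar\be_{t+1}$ has weight $1-\beta$. If we give the deviations the same weight, the two parts of $\be_{t+1}$ reassemble into $|\be_{t+1}|^2$, which is the quantity that the compressor controls. We therefore define
\[
|\bx|_\beta^2=(1-\beta)|\bx-\bar\bx|^2+|\bar\bx|^2=(1-\beta)|\bx|^2+\beta|\bar\bx|^2 .
\]
This is a positive definite quadratic form, so $|\cdot|_\beta$ is a norm. It satisfies
\begin{equation}\label{eq:norms}
|\bar\bx|\le|\bx|_\beta\le|\bx|\le\frac{|\bx|_\beta}{\sqrt{1-\beta}} .
\end{equation}

\subsection{Convergence of GMC}

This section states the results, and Appendix~\ref{app:gmc} proves them. We work under the four assumptions of \citet{shi}. Each is required for all $\bw,\bw'\in\RB^d$ and $k\in[K]$.

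\begin{assumption}\label{as:comp}
$\EB_\CM\|\CM(\bw)-\bw\|^2\le(1-\delta)\|\bw\|^2$, where $\delta\in(0,1]$.
\end{assumption}

\begin{assumption}\label{as:grad}
For $\xi$ drawn from $\DM_k$, we have $\EB\nabla f(\bw;\xi)=\nabla F_k(\bw)$ and $\EB\|\nabla f(\bw;\xi)-\nabla F_k(\bw)\|^2\le\sigma^2$. Moreover, $\|\nabla F_k(\bw)\|\le M$. We set $G=\sqrt{\sigma^2+M^2}$.
\end{assumption}

\begin{assumption}\label{as:smooth}
$F_k$ is $L$-smooth with $L>0$, that is, $\|\nabla F_k(\bw)-\nabla F_k(\bw')\|\le L\|\bw-\bw'\|$.
\end{assumption}

\begin{assumption}\label{as:lower}
$F(\bw)\ge F^*$.
\end{assumption}

When stating $L$-smoothness, \citet{shi} display only the quadratic upper bound that it implies, but their proof uses the Lipschitz inequality above. Appendix~\ref{app:smooth} shows that this reading is necessary: with the upper bound alone, the theorem is false.

The carry measures how far GMC is from a sequence that takes plain stochastic gradient steps.

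\begin{lemma}\label{lem:z}
Let $\gamma=\eta/(1-\beta)$ and $\bz_t=\bw_t-\gamma\bar\br_t$. Then $\bz_0=\bw_0$ and $\bz_{t+1}=\bz_t-\gamma\bar\bg_t$.
\end{lemma}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as:comp} and~\ref{as:grad}, for every $\beta\in[0,1)$ and $t\ge0$,
\begin{equation}\label{eq:contract}
|\br_{t+1}|_\beta^2\le\bigl(1-(1-\beta)\delta\bigr)\,|\br_t+\bg_t|_\beta^2 .
\end{equation}
Moreover, $|\be_t|\le S$ and $|\bz_t-\bw_t|\le B\eta$, where
\[
S=\frac{2\sqrt{1-\delta}\,G}{(1-\beta)^{3/2}\delta},\qquad B=S+\frac{2\beta G}{(1-\beta)^2\delta}.
\]
\end{lemma}

One descent step now gives the rate.

\begin{theorem}\label{thm:gmc}
Under Assumptions~\ref{as:comp}--\ref{as:lower}, for every $\beta\in[0,1)$ and $\eta\le\frac{1-\beta}{2L}$, GMC satisfies
\[
\frac1T\sum_{t\in[T]}\EB\|\nabla F(\bw_t)\|^2\le\frac{2(1-\beta)(F(\bw_0)-F^*)}{T\eta}+\frac{L\sigma^2\eta}{(1-\beta)bK}+2B^2L^2\eta^2 .
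\]
\end{theorem}

To state the main theorem of \citet[Section~3.3]{shi}, we recall their constants:
\begin{gather*}
E^2=\frac{(1-\delta)(1+\frac4\delta)G^2}{D},\qquad
D=1-\Bigl(1-\frac\delta4\Bigr)\Bigl(1-\frac\beta K\Bigr)^2-\Bigl(1+\frac\delta4\Bigr)\Bigl(1+\frac2\delta\Bigr)\beta^2,\\
C_1=\frac{6(2E^2+G^2)\beta^2}{(1-\beta)^4}+\frac{2E^2}{(1-\beta)^2}.
\end{gather*}

\begin{corollary}[the theorem of Shi et al.]\label{cor:gmc}
If $\beta\le\frac{\delta}{4\sqrt{2+\delta}}$, then $B^2\le C_1$. Hence, under the hypotheses of Theorem~\ref{thm:gmc},
\[
\frac1T\sum_{t\in[T]}\EB\|\nabla F(\bw_t)\|^2\le\frac{4(1-\beta)(F(\bz_0)-F^*)}{T\eta}+\frac{2L\sigma^2\eta}{(1-\beta)bK}+2C_1L^2\eta^2 .
\]
\end{corollary}

\begin{remark}
The constant $B$ does not depend on $K$. With $\eta$ of order $\sqrt{K/T}$ and $T=\Omega(K^3)$, Theorem~\ref{thm:gmc} gives the rate $\mathcal O(1/\sqrt{KT})$ for every fixed $\beta<1$, including $\beta=0.9$. The restriction on $\beta$ in Corollary~\ref{cor:gmc} serves only to compare the constants.
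\end{remark}

\begin{remark}
For $\beta=0$, Lemma~\ref{lem:key} gives $|\be_t|^2\le4(1-\delta)G^2/\delta^2$, which is the residual bound of \citet{karimireddy}. For $\beta>0$, the computation behind \eqref{eq:contract}, if done in the unweighted norm, gives the factor $1-\delta+\beta$. That factor is below one only for $\beta<\delta$, so it is the weight that removes the restriction on $\beta$.
\end{remark}

\section{GMC+}

GMC+ \citep{shi} adds the detached error feedback of \citet{xu} to GMC. For a coefficient $\lambda\in[0,1]$, it runs \eqref{eq:gmc} with
\[
\bg_{t,k}=\nabla f(\bw_t-\lambda\eta\be_{t,k};\IM_{t,k}).
\]
The proofs of Lemmas~\ref{lem:z} and~\ref{lem:key} use no property of $\bg_t$ other than $|\bg_t|\le G$. Both lemmas therefore hold for GMC+, with the same definition of $\bz_t$. Only the descent step changes, and it is given in Appendix~\ref{app:plus}.

\begin{theorem}\label{thm:plus}
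Under Assumptions~\ref{as:comp}--\ref{as:lower}, for every $\beta\in[0,1)$ and $\eta\le\frac{3(1-\beta)}{4L}$, GMC+ satisfies
\[
\frac1T\sum_{t\in[T]}\EB\|\nabla F(\bw_t)\|^2\le\frac{2(1-\beta)(F(\bw_0)-F^*)}{T\eta}+\frac{L\sigma^2\eta}{(1-\beta)bK}+(4B^2+\lambda^2S^2)L^2\eta^2 .
\]
\end{theorem}

The bound of \citet[Section~4]{shi} has the same first two terms. Its last term is $(8C_2+10\lambda^2E^2)L^2\eta^2$, where
\[
C_2=\frac{20\beta^2((1-\lambda)^2+\beta^2\lambda^2)E^2+10\beta^2G^2}{(1-\beta)^4}+\frac{4E^2((1-\lambda)^2+\beta^2\lambda^2)}{(1-\beta)^2}.
\]

\begin{corollary}\label{cor:plus}
If $\beta\le\frac{\delta}{4\sqrt{2+\delta}}$, then $4B^2+\lambda^2S^2\le8C_2+10\lambda^2E^2$. Hence Theorem~\ref{thm:plus} implies the convergence theorem of \citet{shi} for GMC+.
\end{corollary}

\section{Conclusion}

Once the residual and the momentum are added together and measured in the norm $|\cdot|_\beta$, GMC obeys the same recursion as plain error feedback with compression parameter $(1-\beta)\delta$. This one estimate yields the known convergence theorems for GMC and GMC+ and extends both to all $\beta\in[0,1)$. Like the original analysis, it relies on bounded gradients.

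\appendix

\section{The Smoothness Assumption}\label{app:smooth}

This appendix is not used in the proofs. It shows that Corollary~\ref{cor:gmc} fails if Assumption~\ref{as:smooth} is weakened to
\begin{equation}\label{eq:onesided}
F_k(\bw)\le F_k(\bw')+\nabla F_k(\bw')^T(\bw-\bw')+\frac L2\|\bw-\bw'\|^2 .
\end{equation}
Take $d=K=2$, $\beta=\sigma=0$, $\eta=1$, $L\le\frac12$ and $\bw_0=\mathbf 0$. Let $\CM$ keep the component of larger absolute value, so that $\delta=\frac12$. Write $\bw=(x,y)$ and put $F_k(\bw)=\phi(x)+3(-1)^k(x+y)$. Here $\phi'$ interpolates linearly between the points
\[
(-3-\tfrac1L,0),\quad(-3,1),\quad(-1,1),\quad(0,\tfrac12),\quad(\tfrac12,-1),\quad(\tfrac12+\tfrac1L,0)
\]
and vanishes elsewhere. All slopes of $\phi'$ are at most $L$, so \eqref{eq:onesided} holds. The function $F=\phi$ is bounded, and we may take $G=5$. The iteration runs as follows:
\[
\begin{array}{c|cccccc}
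t&x_t&\phi'(x_t)&\be_{t,0}&\be_{t,1}&\bu_{t,0}&\bu_{t,1}\\\hline
0&0&0.5&(0,0)&(0,0)&(3.5,3)&(-2.5,-3)\\
1&-1.75&1&(0,3)&(-2.5,0)&(4,6)&(-4.5,-3)\\
2&0.5&-1&(4,0)&(0,-3)&(6,3)&(-4,-6)\\
3&-2.5&1&(0,3)&(-4,0)&(4,6)&(-6,-3)
\end{array}
\]
The last two rows then repeat, so $\|\nabla F(\bw_t)\|=1$ for all $t\ge1$. As $T\to\infty$, the bound of Corollary~\ref{cor:gmc} would give $1\le2C_1L^2$. Since $C_1$ does not depend on $L$, this is false for small $L$.

\section{Convergence Analysis of GMC}\label{app:gmc}

\subsection{Proof of Lemma~\ref{lem:z}}

We have $\bz_0=\bw_0$ because $\br_0=\mathbf 0$. By \eqref{eq:carry} and $\gamma(1-\beta)=\eta$,
\[
\bz_{t+1}=\bw_t-\eta(\bar\bu_t-\bar\be_{t+1})-\eta\bar\be_{t+1}-\gamma\beta\bar\bu_t=\bw_t-\gamma\bar\bu_t=\bz_t-\gamma\bar\bg_t .
\]

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\alpha=(1-\beta)\delta$. Then \eqref{eq:contract} follows from
\begin{align*}
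|\br_{t+1}|_\beta^2
&=(1-\beta)|\be_{t+1}-\bar\be_{t+1}|^2+|(1-\beta)\bar\be_{t+1}+\beta\bar\bu_t|^2&&\text{by \eqref{eq:carry}}\\
&\le(1-\beta)|\be_{t+1}|^2+\beta|\bar\bu_t|^2&&\text{by convexity}\\
&\le|\bu_t|_\beta^2-\alpha|\bu_t|^2\le(1-\alpha)|\bu_t|_\beta^2&&\text{by Assumption~\ref{as:comp} and \eqref{eq:norms}.}
\end{align*}
Assumption~\ref{as:grad} gives $|\bg_t|_\beta\le|\bg_t|\le G$. Hence $|\bu_0|_\beta\le G$, and the triangle inequality gives $|\bu_{t+1}|_\beta\le(1-\frac\alpha2)|\bu_t|_\beta+G$. By induction, $|\bu_t|_\beta\le2G/\alpha$ for all $t$. Now Assumption~\ref{as:comp}, \eqref{eq:carry} and \eqref{eq:norms} give
\[
|\be_{t+1}|\le\sqrt{1-\delta}\,|\bu_t|\le S,\qquad
|\bz_{t+1}-\bw_{t+1}|=\gamma|\bar\br_{t+1}|\le\eta|\bar\be_{t+1}|+\gamma\beta|\bar\bu_t|\le B\eta .
\]
At time $0$, both quantities vanish.

\subsection{Proof of Theorem~\ref{thm:gmc}}

Let $\bh_t=\EB_t\bar\bg_t$. The mini-batches are independent, so $\EB_t\|\bar\bg_t\|^2\le\|\bh_t\|^2+\sigma^2/(bK)$. Smoothness and Lemma~\ref{lem:z} give
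\begin{equation}\label{eq:descent}
\frac2\gamma\bigl(\EB_tF(\bz_{t+1})-F(\bz_t)\bigr)\le-2\nabla F(\bz_t)^T\bh_t+L\gamma\|\bh_t\|^2+\frac{L\gamma\sigma^2}{bK}.
\end{equation}
For GMC, $\bh_t=\nabla F(\bw_t)$ and $L\gamma\le\frac12$. So the first two terms on the right add up to at most
\[
-\tfrac32\|\bh_t\|^2+2L\|\bz_t-\bw_t\|\,\|\bh_t\|\le-\|\nabla F(\bw_t)\|^2+2L^2\|\bz_t-\bw_t\|^2 .
\]
Take expectations, use $|\bz_t-\bw_t|\le B\eta$, and average over $t\in[T]$. The left side of \eqref{eq:descent} telescopes to at least $-2(F(\bw_0)-F^*)/(\gamma T)$, which proves the theorem.

\subsection{Proof of Corollary~\ref{cor:gmc}}

The hypothesis says that $(1+\frac2\delta)\beta^2\le\frac\delta{16}$, so $D\ge\frac\delta4-\frac{5\delta}{64}>0$. It also gives $\beta\le\frac\delta5$, so $D\le\frac\delta4+2\beta\le\frac{2\delta}3$ and $(4+\delta)(1-\beta)\ge4$. Therefore
\begin{equation}\label{eq:E}
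E^2\ge\frac{6(1-\delta)G^2}{(1-\beta)\delta^2}=\frac32(1-\beta)^2S^2 .
\end{equation}
In particular, $2E^2+G^2\ge(2-2\delta+\delta^2)G^2/\delta^2\ge G^2/\delta^2$. Since $(x+y)^2\le3x^2+\frac32y^2$,
\[
B^2\le3S^2+\frac{6\beta^2G^2}{(1-\beta)^4\delta^2}\le\frac{2E^2}{(1-\beta)^2}+\frac{6\beta^2(2E^2+G^2)}{(1-\beta)^4}=C_1 .
\]
The stated bound now follows from Theorem~\ref{thm:gmc} and $\bz_0=\bw_0$.

\section{Convergence Analysis of GMC+}\label{app:plus}

\subsection{Proof of Theorem~\ref{thm:plus}}

Inequality \eqref{eq:descent} still holds, now with $\bh_t=\frac1K\sum_{k\in[K]}\nabla F_k(\bw_t-\lambda\eta\be_{t,k})$. Write $\bv_t=\nabla F(\bw_t)$. Since $L\gamma\le\frac34$, the first two terms on the right of \eqref{eq:descent} add up to at most
\begin{align*}
-2\nabla F(\bz_t)^T\bh_t+\tfrac34\|\bh_t\|^2
&=-\|\bv_t\|^2+\|\bv_t-\bh_t\|^2+2(\bv_t-\nabla F(\bz_t))^T\bh_t-\tfrac14\|\bh_t\|^2\\
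&\le-\|\bv_t\|^2+\|\bv_t-\bh_t\|^2+4L^2\|\bz_t-\bw_t\|^2 .
\end{align*}
By smoothness and Lemma~\ref{lem:key}, we have $|\bv_t-\bh_t|\le L\lambda\eta|\be_t|\le L\lambda\eta S$ and $|\bz_t-\bw_t|\le B\eta$. Taking expectations and averaging over $t\in[T]$ proves the theorem.

\subsection{Proof of Corollary~\ref{cor:plus}}

Put $X=E/(1-\beta)$ and $Y=\beta G/(1-\beta)^2$. Then $8C_2\ge32(1-\lambda)^2X^2+80Y^2$, and $S^2\le\frac23X^2$ by \eqref{eq:E}. Since $\beta\le\frac\delta5$,
\[
B=\Bigl(1+\beta\sqrt{\tfrac{1-\delta}{1-\beta}}\Bigr)S+2Y\le\tfrac65S+2Y\le(1-\lambda)X+\lambda X+2Y .
\]
As $\frac1{32}+\frac16+\frac1{20}<\frac14$, the Cauchy--Schwarz inequality gives
\[
4B^2\le32(1-\lambda)^2X^2+6\lambda^2X^2+80Y^2\le8C_2+6\lambda^2X^2 .
\]
Finally, $\beta^2\le\frac1{48}$ implies $\beta\le\frac16$, so $X^2\le\frac32E^2$. Hence
\[
4B^2+\lambda^2S^2\le8C_2+\tfrac{20}3\lambda^2X^2\le8C_2+10\lambda^2E^2 .
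\]

\end{document}
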